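\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The infinity Laplacian method with many labels:\\ a consistency criterion and the critical dimension five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The infinity Laplacian method of Gan, Liu, Li and Shi interpolates labels on a point cloud. For a fixed set of labels, its continuum limit minimizes $\|\nabla u\|_\infty^p+\lambda\|\nabla u\|_2^2$. We determine what this limit problem, with $\lambda>0$, learns from $m\to\infty$ labels placed uniformly at random in a bounded convex domain of $\mathbb{R}^d$, $d\ge3$. A bounded labeling function is recovered in $L^2$ if and only if its difference quotient exceeds $t$ on a set of pairs of measure $o(t^{-2(d-2)})$. When this condition fails, no choice of $\lambda$ helps. Consequently every bounded measurable function is recovered for $d=3,4$, and no non-constant binary function is recovered for $d\ge5$. With binary labels the limit is a constant for $d\ge6$. It is a random function for $d=5$, if $\lambda$ is fixed and the classes have finite perimeter. These results follow from a homogenization theorem whose coefficient is set by the single steepest pair of labels. For $d\ge6$ we also prove that the discrete minimizers flatten on random geometric graphs of suitably small bandwidth, provided that $\lambda\ge\exp(-m^{o(1)})$.
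\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be a point cloud in a domain $\Omega\subset\mathbb{R}^d$, and suppose that its first $m$ points carry labels $y_1,\dots,y_m$. Semi-supervised learning asks for an extension of the labels to the remaining points. The graph Laplacian method \cite{ZGL} takes the extension of least Dirichlet energy. When labels are scarce, this extension is almost constant, apart from a spike at each label \cite{NSZ}. Calder, Slep\v{c}ev and Thorpe \cite{CST} showed that on a random geometric graph of bandwidth $s$ the degeneracy persists as long as $m\ll ns^2$. The usual remedy is to penalize a higher norm of the gradient, with an exponent larger than $d$ \cite{ElAlaoui,ST} or equal to infinity \cite{Calder,RB,BCR}.

Gan, Liu, Li and Shi \cite{GLLS} combine the two kinds of penalty. Their infinity Laplacian (IL) method solves
\begin{equation}\label{eq:disc}
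\min_u\Big\{\max_i\sum_j w_{ij}|u_i-u_j|^p+\alpha\sum_{i,j}w_{ij}(u_i-u_j)^2\ :\ u_i=y_i\text{ for }i\le m\Big\},
\end{equation}
where $p>1$ and the second term makes the solution unique. They take a fixed number of labels from a Lipschitz function $g$ and let $n\to\infty$. Using $\Gamma$-convergence, they identify the limit of the rescaled problem as the case $q=2$ of
\begin{equation}\label{eq:cont}
\min_u\Big\{\|\nabla u\|_{L^\infty(\Omega)}^p+\lambda\int_\Omega|\nabla u|^q\,dx\ :\ u(x_i)=y_i\text{ for }i\le m\Big\}.
\end{equation}
Thus finitely many labels are never forgotten, whatever the dimension. They list classification and other regularizers among their future directions, and for this reason we allow any $q\in(1,d)$.

We ask how far this guarantee extends when the number of labels grows. If $g$ is Lipschitz and $\lambda$ is fixed, comparison with $g$ shows that the minimizers of \eqref{eq:cont} are uniformly Lipschitz, so they converge to $g$ as the labels fill $\Omega$. In classification, however, $g$ jumps. The following count, which our proofs make precise, suggests what happens then. The first term of \eqref{eq:cont} imposes a single slope bound $L$ on the whole domain. Under this bound a label can be matched by a spike of width $1/L$, whose Dirichlet energy is of order $L^{2-d}$. Among $m$ random labels, the closest two of opposite classes are at distance about $m^{-2/(d+1)}$. This one pair forces $L\gtrsim m^{2/(d+1)}$. Matching \emph{all} labels by spikes therefore costs only
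\[
mL^{2-d}\lesssim m^{(5-d)/(d+1)},
\]
which tends to zero when $d\ge6$.

Our results concern bounded labels at independent uniform points of a bounded convex domain, and $\lambda>0$. For $q=2$ and $d\ge3$ they are as follows.
\begin{enumerate}
\item Uniformly in $\lambda$, the minimizer of \eqref{eq:cont} approaches the minimizer of
\[
\int_\Omega|\nabla u|^2dx+\kappa\,\E|u(X)-Y|^d,
\]
where $(X,Y)$ is a labeled point and $\kappa$ is an explicit multiple of $mL^{2-d}$ (Theorem~\ref{thm:hom}).
\item A bounded measurable $g$ is recovered in $L^2$, in probability, if and only if
\[
\big|\{(x,y)\in\Omega^2:|g(x)-g(y)|>t|x-y|\}\big|=o\big(t^{-2(d-2)}\big)\qquad(t\to\infty).
\]
Otherwise recovery fails even if $\lambda$ is chosen with knowledge of $g$ and of the sample (Theorem~\ref{thm:iff}).
\item Every bounded measurable $g$ is recovered for $d=3,4$, and no non-constant binary $g$ is recovered for $d\ge5$. For $d\ge6$ and classes of unequal size, the method asymptotically assigns the whole domain to the larger class (Corollary~\ref{cor:binary}). For $d\ge5$, all $\beta$-H\"older functions are recovered exactly when $\beta>\frac{d-4}{2d-4}$ (Corollary~\ref{cor:holder}).
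\item The flattening also occurs in the discrete problem \eqref{eq:disc}, where one close pair of conflicting labels bounds the variance of the whole solution (Theorem~\ref{thm:graph}). For $d\ge6$, binary labels, $(\log n/n)^{1/d}\ll s\le n^{-1/d+o(1)}$ and $\lambda\ge\exp(-m^{o(1)})$, the solution degenerates throughout the range $1\ll m\le n^{1-2/d-\epsilon}$. Up to the $\epsilon$, this is the range in which \cite{CST} proves that the plain graph Laplacian degenerates.
\end{enumerate}

The closest earlier result on a growing number of labels is \cite{CST}. There the failure is caused by spikes at single vertices, and the threshold does not depend on the labeling function. Here spikes are prevented for each fixed $m$, and it is the addition of correct labels that brings them back. The fidelity term in item 1 is a ``strange term'' in the sense of Cioranescu and Murat \cite{CM}. See \cite{PV} for random holes, \cite{AB,BNV} for nonlinear capacitary terms, and \cite{CDA} for homogenization under gradient constraints. We borrow from this literature the strategy of adding up the costs of separated cells. In our problem no holes are prescribed: their effective size is selected by an extreme value of the sample.

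Section~\ref{sec:pre} collects the two basic tools. Section~\ref{sec:dom} treats the continuum problem and Section~\ref{sec:graph} the discrete one. Section~\ref{sec:ex} applies the theorems to binary, H\"older and noisy labels, and Section~\ref{sec:con} lists what remains open. Two auxiliary proofs are given in the appendix.

\section{Preliminaries}\label{sec:pre}

Throughout, $p>1$, $1<q<d$, and $\Omega\subset\mathbb{R}^d$ is open, bounded and convex, with $|\Omega|=1$. By convexity, $\|\nabla u\|_\infty$ is the Lipschitz constant of $u$. The labeled points $(X_i,Y_i)$ are independent copies of $(X,Y)$, where $X$ is uniform on $\Omega$ and $Y\in[-1,1]$ is not almost surely constant. The labels are \emph{clean} if $Y=g(X)$ for a measurable $g$, and \emph{noisy} otherwise. We write $\omega_k$ for the volume of the unit ball of $\mathbb{R}^k$. The letters $c,C$ denote positive constants that do not depend on $m$, $\lambda$ or the sample.

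\subsection{The Cost of One Label}

Define
\[
c_*:=q\,\omega_d\Big(\frac{d-q}{d-1}\Big)^{d-1}.
\]
The next lemma is an elementary inequality of Gagliardo--Nirenberg type. We prove it because we need the best constant.

\begin{lemma}\label{lem:cell}
\begin{enumerate}
\item[(1)] If $u$ is $L$-Lipschitz on $B(x,R)$ and has mean $\bar u$ there, then
\[
\int_{B(x,R)}|\nabla u|^q\ge c_*L^{q-d}|u(x)-\bar u|^d.
\]
\item[(2)] For each $\epsilon\in(0,1)$ there is a compactly supported $1$-Lipschitz function $\zeta:\mathbb{R}^d\to[0,1]$ with $\zeta(0)=1$ and $\int|\nabla\zeta|^q\le(1-\epsilon)^{-d}c_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $h>0$ put $a=h\frac{d-q}{d-1}$ and $\gamma(r)=\min\{1,(a/r)^{(d-1)/(q-1)}\}$. Direct integration gives
\[
\int_0^\infty\gamma\,dr=a\Big(1+\frac{q-1}{d-q}\Big)=h,\qquad
d\omega_d\int_0^\infty\gamma^qr^{d-1}dr=d\omega_da^d\Big(\frac1d+\frac{q-1}{d-q}\Big)=c_*h^d.
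\]

(1) After dividing $u$ by $L$, assume $L=1$ and $h:=|u(x)-\bar u|>0$. Let $f(r)$ be the mean of $u$ on $\partial B(x,r)$. Put $\tau=|f'|$ on $(0,R)$ and $\tau=0$ elsewhere, so that $0\le\tau\le1$. Since $f(0)=u(x)$ and $\bar u$ is an average of values of $f$, we have $\int\tau\ge h$. For each $r$, the number $\gamma(r)$ minimizes $\sigma\mapsto\sigma^qr^{d-1}-qa^{d-1}\sigma$ on $[0,1]$. Hence
\[
\int_0^\infty\tau^qr^{d-1}dr\ge\int_0^\infty\gamma^qr^{d-1}dr+qa^{d-1}\Big(\int_0^\infty\tau\,dr-h\Big)\ge\frac{c_*h^d}{d\omega_d}.
\]
By Jensen's inequality on spheres, $\int_{B(x,R)}|\nabla u|^q\ge d\omega_d\int\tau^qr^{d-1}dr$.

(2) Take $h=1$ and $F(x)=\int_{|x|}^\infty\gamma\,dr$. Then $\zeta(x)=(1-\epsilon)^{-1}\big(F((1-\epsilon)x)-\epsilon\big)_+$ has the stated properties.
\end{proof}

\subsection{The Steepest Pair of Labels}

Put
\[
L_m^*:=\max_{i<j\le m}\frac{|Y_i-Y_j|}{|X_i-X_j|},\qquad
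\Psi(t):=\Pp\big(|Y_1-Y_2|>t|X_1-X_2|\big).
\]
Poisson approximation for close pairs goes back to Silverman and Brown \cite{SB}. We use it in the following form.

\begin{lemma}\label{lem:poisson}
For $m\ge2$ and $t>0$,
\[
\Big|\Pp(L_m^*\le t)-\exp\Big(-\binom m2\Psi(t)\Big)\Big|\le Cmt^{-d}.
\]
\end{lemma}

\begin{proof}
We apply \cite[Theorem 1]{AGG}. It concerns indicators $I_e$ such that each $I_e$ is independent of the family $(I_f)_{f\notin N_e}$, where $e\in N_e$. If $\mu=\sum_e\E I_e>0$, it gives
\[
\Big|\Pp\Big(\sum_eI_e=0\Big)-e^{-\mu}\Big|\le\frac1\mu\sum_e\Big(\sum_{f\in N_e}\E I_e\,\E I_f+\sum_{f\in N_e\setminus\{e\}}\E[I_eI_f]\Big).
\]
For $e=\{i,j\}$, let $I_e$ indicate that $|Y_i-Y_j|>t|X_i-X_j|$. Let $N_e$ consist of the fewer than $2m$ pairs that meet $e$. If $I_f=1$, then the two points of $f$ are within distance $2/t$. Conditioning on the data indexed by $e$, we see that each summand in the inner sums is at most $\omega_d(2/t)^d\,\E I_e$. This proves the bound. The case $\mu=0$ is trivial.
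\end{proof}

The behavior of $\Psi$ in the cases of interest is given by the next proposition, proved in Section~\ref{app:tail}. We call $g$ \emph{binary} if $g=\mathbf 1_A-\mathbf 1_{\Omega\setminus A}$ with $0<|A|<1$. We denote by $\Per(A)\in(0,\infty]$ the perimeter of $A$ in $\Omega$.

\begin{proposition}\label{prop:tail}
The following hold as $t\to\infty$.
\begin{enumerate}
\item[(1)] $t^d\Psi(t)\to\omega_d\,\E|Y-Y'|^d$, where $Y,Y'$ are conditionally independent and identically distributed given $X$. The limit is zero exactly when the labels are clean.
\item[(2)] For clean labels with $g$ binary, $t^{d+1}\Psi(t)\to\frac{2^{d+2}\omega_{d-1}}{d+1}\Per(A)$.
\item[(3)] Let $0<\beta<1$. For clean labels with $g\in C^{0,\beta}$, $\Psi(t)=O(t^{-d/(1-\beta)})$. For some such $g$, also $\Psi(t)\ge ct^{-d/(1-\beta)}$.
\end{enumerate}
\end{proposition}

\section{Theoretical Analysis for Domains}\label{sec:dom}

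For $\lambda>0$, let $u_{m,\lambda}$ be the minimizer of \eqref{eq:cont} with data $(X_i,Y_i)_{i\le m}$. It exists by the Arzel\`a--Ascoli theorem and is unique by strict convexity. The same two facts show that it depends continuously on $\lambda$, so suprema and infima over $\lambda$ can be taken over the rationals. Write
\[
\D(u):=\int_\Omega|\nabla u|^q,\qquad\Rk(u):=\E|u(X)-Y|^d.
\]
For $0<\kappa<\infty$, let $U_\kappa$ be the minimizer of $\D+\kappa\Rk$ on $W^{1,q}(\Omega)\cap L^d(\Omega)$. Let $U_0$ minimize $\Rk$ among constants, and let $U_\infty$ minimize $\Rk$ on $L^d(\Omega)$. These minimizers exist by the direct method, are unique by strict convexity, and take values in $[-1,1]$ by truncation. For clean labels, $U_\infty=g$. Finally, with the convention $0^{q-d}=\infty$, set
\[
\kappa_{m,\lambda}:=c_*m\|\nabla u_{m,\lambda}\|_\infty^{q-d},\qquad
\kappa_m^*:=c_*m(L_m^*)^{q-d}.
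\]
Every interpolant has Lipschitz constant at least $L_m^*$, and therefore
\begin{equation}\label{eq:order}
\kappa_{m,\lambda}\le\kappa_m^*\qquad\text{for all }\lambda>0.
\end{equation}

Our main results are the next three theorems.

\begin{theorem}[Homogenization]\label{thm:hom}
The map $\kappa\mapsto U_\kappa$ is continuous from $[0,\infty]$ to $L^2(\Omega)$. With probability one, as $m\to\infty$,
\begin{enumerate}
\item[(1)] $\sup_{\lambda>0}\|u_{m,\lambda}-U_{\kappa_{m,\lambda}}\|_{L^2}\to0$;
\item[(2)] $\|u_{m,\lambda}-U_{\kappa_m^*}\|_{L^2}\to0$ for every fixed $\lambda>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Three regimes]\label{thm:three}
Suppose that $t^{2(d-q)}\Psi(t)\to b\in[0,\infty]$ as $t\to\infty$.
\begin{enumerate}
\item[(1)] If $b=0$ and $\lambda$ is fixed, then $u_{m,\lambda}\to U_\infty$ in $L^2$, in probability.
\item[(2)] If $0<b<\infty$ and $\lambda$ is fixed, then $u_{m,\lambda}$ converges in law in $L^2$ to $U_\kappa$, where $\kappa$ has the Rayleigh distribution $\Pp(\kappa>z)=\exp(-bz^2/(2c_*^2))$.
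\item[(3)] If $b=\infty$, then $\sup_{\lambda>0}\|u_{m,\lambda}-U_0\|_{L^2}\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{theorem}[Consistency criterion]\label{thm:iff}
For clean labels $Y=g(X)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $t^{2(d-q)}\Psi(t)\to0$ as $t\to\infty$.
\item[(b)] $\|u_{m,\lambda}-g\|_{L^2}\to0$ in probability for every fixed $\lambda>0$.
\item[(c)] $\inf_{\lambda>0}\|u_{m,\lambda}-g\|_{L^2}\to0$ in probability.
\end{enumerate}
\end{theorem}

We say that $g$ is \emph{recovered} when these conditions hold. Because of (c), a function that is not recovered defeats every rule for choosing $\lambda$.

\paragraph{Proof outline}
For $L\ge L_m^*$, let $u_m^L$ be the unique minimizer of $\D$ among the $L$-Lipschitz interpolants of the first $m$ labels. Truncation gives $|u_m^L|\le1$. By definition, $u_{m,\lambda}=u_m^L$ for $L=\|\nabla u_{m,\lambda}\|_\infty$. In Section~\ref{sec:energy} we prove matching bounds for $\D(u_m^L)$. They remain valid down to $L=L_m^*$, where the constraints leave no slack. In Section~\ref{sec:min} we deduce Theorem~\ref{thm:hom}. The other two theorems then follow from the law of $L_m^*$ in Section~\ref{sec:crit}.

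\subsection{Energy Estimates}\label{sec:energy}

We first isolate the properties of the sample that we use. Given $m,k\in\mathbb{N}$, put
\[
\ell=km^{-1/d},\qquad R=k^{-1}m^{-1/d}.
\]
Let $\mathcal Q$ be the family of open cubes of the grid $\ell\mathbb{Z}^d$ that are contained in $\Omega$. Call an index $i\le m$ \emph{isolated} if $B(X_i,R)$ lies in a cube of $\mathcal Q$ and $|X_i-X_j|\ge2R$ for all other $j\le m$. Let $N$ be the number of indices that are not isolated. With $W(x,t)=\E[|t-Y|^d\mid X=x]$, define
\begin{equation}\label{eq:eps}
\varepsilon_{m,k}:=\frac Nm+\Big|\Omega\setminus\bigcup\mathcal Q\Big|+\sum_{Q\in\mathcal Q}\sup_{|t|\le1}\Big|\frac1m\sum_{i\le m:\,X_i\in Q}|t-Y_i|^d-\int_QW(x,t)\,dx\Big|.
\end{equation}

\begin{lemma}\label{lem:sample}
With probability one, the following hold, with $C$ independent of $k$.
\begin{enumerate}
\item[(S1)] $\frac1m\sum_{i\le m}|\varphi(X_i)-Y_i|^d\to\Rk(\varphi)$ for every Lipschitz $\varphi$.
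\item[(S2)] $\limsup_{m\to\infty}\varepsilon_{m,k}\le C/k$ for every $k\in\mathbb{N}$.
\item[(S3)] $L_m^*>0$ for large $m$. If the labels are noisy, then $L_m^*m^{-1/d}\to\infty$.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{app:sample}. Until the end of Section~\ref{sec:min} we fix a sample satisfying (S1)--(S3), so that all arguments are deterministic. We consider numbers $L_m\ge L_m^*$, possibly defined only along a subsequence, and abbreviate
\[
u_m=u_m^{L_m},\qquad\Lambda_m=L_mm^{-1/d},\qquad\kappa_m=c_*mL_m^{q-d}=c_*m^{q/d}\Lambda_m^{q-d}.
\]

\begin{lemma}[Lower bound]\label{lem:lower}
If $m^{-q/d}\D(u_m)\to0$, then there are sets $S_m\subset\Omega$ with $|S_m|\to0$ and
\[
\int_{S_m}|\nabla u_m|^q\ge\kappa_m\big(\Rk(u_m)-o(1)\big).
\]
\end{lemma}

\begin{proof}
Fix $k$ and write $u=u_m$. The balls $B(X_i,R)$ with $i$ isolated are disjoint, and their union $S$ has measure at most $\omega_dk^{-d}$. Let $\bar u_i$ be the mean of $u$ on $B(X_i,R)$, let $Q(i)$ be the cube containing this ball, and let $u_Q$ be the mean of $u$ on $Q$. By Lemma~\ref{lem:cell}(1),
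\[
\int_S|\nabla u|^q\ge\frac{\kappa_m}{m}\sum_{i\text{ isolated}}|\bar u_i-Y_i|^d.
\]
The Poincar\'e inequality on cubes and H\"older's inequality give
\[
\delta:=\sum_{Q\in\mathcal Q}\int_Q|u-u_Q|\le C\ell\,\D(u)^{1/q}=Ck\big(m^{-q/d}\D(u)\big)^{1/q}.
\]
Since the balls are disjoint,
\[
\frac1m\sum_{i\text{ isolated}}|\bar u_i-u_{Q(i)}|\le\frac{\delta}{m\omega_dR^d}=Ck^d\delta.
\]
The functions $t\mapsto|t-Y_i|^d$ and $t\mapsto W(x,t)$ are uniformly bounded and uniformly Lipschitz on $[-1,1]$. Therefore
\begin{align*}
\frac1m\sum_{i\text{ isolated}}|\bar u_i-Y_i|^d
&\ge\frac1m\sum_{Q\in\mathcal Q}\sum_{X_i\in Q}|u_Q-Y_i|^d-Ck^d\delta-C\frac Nm\\
&\ge\sum_{Q\in\mathcal Q}\int_QW(x,u_Q)\,dx-Ck^d\delta-C\varepsilon_{m,k}\\
&\ge\Rk(u)-Ck^d\delta-C\varepsilon_{m,k}.
\end{align*}
For fixed $k$ we have $\delta\to0$, so by (S2) the total error has upper limit at most $C/k$. Now let $k=k_m$ tend to infinity sufficiently slowly.
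\end{proof}

\begin{lemma}[Upper bound]\label{lem:upper}
Let $\varphi:\Omega\to[-1,1]$ be Lipschitz.
\begin{enumerate}
\item[(1)] If $L>0$ and $L\ge\max\{L_m^*,2\|\nabla\varphi\|_\infty\}$, then
\[
\D(u_m^L)\le\D(\varphi)+2^d\omega_dL^{q-d}\sum_{i\le m}|\varphi(X_i)-Y_i|^d.
\]
\item[(2)] If $\Lambda_m\to\infty$, then $\D(u_m)\le\D(\varphi)+\kappa_m\big(\Rk(\varphi)+o(1)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $L\ge L_m^*$, the extremal extensions of McShane \cite{McS},
\[
\underline u(x)=\max_{i\le m}\big(Y_i-L|x-X_i|\big),\qquad\overline u(x)=\min_{i\le m}\big(Y_i+L|x-X_i|\big),
\]
are $L$-Lipschitz interpolants with $\underline u\le\overline u$. If $v$ is any $L$-Lipschitz function, then $\min\{\overline u,\max\{\underline u,v\}\}$ is an $L$-Lipschitz interpolant. It equals $v$ outside the set
\[
Z(v)=\{x\in\Omega:|v(x)-Y_i|>L|x-X_i|\text{ for some }i\le m\}.
\]
Consequently
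\begin{equation}\label{eq:proj}
\D(u_m^L)\le\D(v)+L^q|Z(v)|.
\end{equation}
Write $h_i=Y_i-\varphi(X_i)$.

(1) Since $\|\nabla\varphi\|_\infty\le L/2$, the set $Z(\varphi)$ is covered by the balls $B(X_i,2|h_i|/L)$. Apply \eqref{eq:proj} with $v=\varphi$.

(2) Fix $k$ and $\epsilon$, and take $\zeta$ from Lemma~\ref{lem:cell}(2). Put $L=L_m$ and $L'=L-\|\nabla\varphi\|_\infty$, so that $L'/L\to1$. Define
\[
w(x)=\sum_{i\text{ isolated},\ h_i\ne0}h_i\,\zeta\Big(\frac{L'(x-X_i)}{|h_i|}\Big),\qquad v=\varphi+w.
\]
The $i$-th summand is supported within distance $C_\epsilon/L$ of $X_i$. For large $m$ this distance is less than $R$, because $\Lambda_m\to\infty$. The supports are then disjoint. Hence $v$ is $L$-Lipschitz, $|v|\le3$, and $v(X_i)=Y_i$ for isolated $i$. By scaling and (S1),
\[
\D(w)\le(1-\epsilon)^{-d}\kappa_m\big(\Rk(\varphi)+o(1)\big),\qquad
\int_{\operatorname{supp}w}|\nabla\varphi|^q\le C_{\epsilon,\varphi}\,mL^{-d}=o(\kappa_m).
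\]
Minkowski's inequality on $\operatorname{supp}w$ yields
\[
\D(v)\le\D(\varphi)+(1-\epsilon)^{-d}\kappa_m\big(\Rk(\varphi)+o(1)\big).
\]
Isolated indices do not contribute to $Z(v)$, and any other index contributes a subset of $B(X_i,4/L)$. Thus $L^q|Z(v)|\le CNL^{q-d}\le C\kappa_m\varepsilon_{m,k}$. By \eqref{eq:proj} and (S2),
\[
\limsup_{m\to\infty}\frac{\D(u_m)-\D(\varphi)}{\kappa_m}\le(1-\epsilon)^{-d}\Rk(\varphi)+\frac Ck.
\]
Let $k\to\infty$ and $\epsilon\to0$.
\end{proof}

\subsection{Convergence of Minimizers}\label{sec:min}

\begin{lemma}\label{lem:ident}
Let $\tau_m\in(0,\infty)$ converge to $\kappa\in[0,\infty]$. Let $v_m\in W^{1,q}(\Omega)$ satisfy $|v_m|\le1$, let $H_m\ge\D(v_m)$, and let $|S_m|\to0$. Suppose that for every Lipschitz $\varphi:\Omega\to[-1,1]$,
\begin{equation}\label{eq:sandwich}
\int_{\Omega\setminus S_m}|\nabla v_m|^q+\tau_m\big(\Rk(v_m)-o(1)\big)\le H_m\le\D(\varphi)+\tau_m\big(\Rk(\varphi)+o(1)\big).
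\end{equation}
Then $v_m\to U_\kappa$ in $L^2(\Omega)$.
\end{lemma}

\begin{proof}
Suppose first that $\kappa=\infty$. Divide \eqref{eq:sandwich} by $\tau_m$ and let $\varphi$ approximate $U_\infty$ in $L^d$. This shows that $\Rk(v_m)\to\Rk(U_\infty)$. Since $d\ge2$, Clarkson's inequality and the minimality of $U_\infty$ give
\[
\|v_m-U_\infty\|_{L^d}^d\le2^{d-1}\big(\Rk(v_m)-\Rk(U_\infty)\big)\to0.
\]

Suppose now that $\kappa<\infty$. The choice $\varphi=0$ gives $\D(v_m)\le C\tau_m$ for large $m$. Every subsequence therefore has a further subsequence that converges to some $v$, weakly in $W^{1,q}$ and strongly in $L^d$. It suffices to show that $v=U_\kappa$.

If $\kappa=0$, then $v$ is constant. Dividing \eqref{eq:sandwich} by $\tau_m$ shows that $\Rk(v)\le\Rk(\varphi)$ for all constants $\varphi\in[-1,1]$, so $v=U_0$.

If $\kappa>0$, note that $\mathbf 1_{\Omega\setminus S_m}\nabla v_m\rightharpoonup\nabla v$ in $L^q$, because $|S_m|\to0$ and $q>1$. By lower semicontinuity, $\D(v)+\kappa\Rk(v)\le\D(\varphi)+\kappa\Rk(\varphi)$. Letting $\varphi$ approximate $U_\kappa$ in $W^{1,q}\cap L^d$, we obtain $v=U_\kappa$.
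\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
Continuity follows from Lemma~\ref{lem:ident} with $v_m=U_{\tau_m}$, $S_m=\emptyset$ and $H_m=\D(v_m)+\tau_m\Rk(v_m)$.

(1) By this continuity and a subsequence argument, it is enough to prove the following. If $L_m\ge L_m^*$, $\kappa_m\to\kappa\in[0,\infty]$ and $\Lambda_m\to\Lambda\in[0,\infty]$ along a subsequence, then $u_m\to U_\kappa$ along it.

\emph{Case $\Lambda=\infty$.} Lemma~\ref{lem:upper}(1) with $\varphi=0$ gives $m^{-q/d}\D(u_m)\le C\Lambda_m^{q-d}\to0$. Lemmas~\ref{lem:lower} and \ref{lem:upper}(2) then give \eqref{eq:sandwich} with $v_m=u_m$, $\tau_m=\kappa_m$ and $H_m=\D(u_m)$. Lemma~\ref{lem:ident} applies.

\emph{Case $\Lambda<\infty$.} Here $\kappa=\infty$, and the labels are clean by (S3). We claim that
\begin{equation}\label{eq:both}
\D(u_m)/\kappa_m\to0\qquad\text{and}\qquad m^{-q/d}\D(u_m)\to0.
\end{equation}
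If $\Lambda=0$, both limits follow from $\D(u_m)\le L_m^q=m^{q/d}\Lambda_m^q$. If $\Lambda>0$, the two limits are equivalent, and $L_m\to\infty$. Lemma~\ref{lem:upper}(1) and (S1) then give
\[
\limsup_{m\to\infty}\D(u_m)/\kappa_m\le C\|\varphi-g\|_{L^d}^d
\]
for every Lipschitz $\varphi:\Omega\to[-1,1]$. The right-hand side can be made arbitrarily small, which proves \eqref{eq:both}. Lemma~\ref{lem:lower} now yields $\|u_m-g\|_{L^d}^d=\Rk(u_m)\to0$.

(2) Fix $\epsilon>0$ and let $L=\max\{L_m^*,\epsilon m^{1/(d-q)}\}$. By Lemma~\ref{lem:upper}(1) with $\varphi=0$, we have $\D(u_m^L)\le C\epsilon^{q-d}$. Using $u_m^L$ as a competitor in \eqref{eq:cont}, we find $\|\nabla u_{m,\lambda}\|_\infty^p\le L^p+C\lambda\epsilon^{q-d}$. Hence
\[
0\le\|\nabla u_{m,\lambda}\|_\infty-L_m^*\le\epsilon m^{1/(d-q)}+(C\lambda\epsilon^{q-d})^{1/p}.
\]
Since $\epsilon$ is arbitrary, the numbers $m^{-1/(d-q)}\|\nabla u_{m,\lambda}\|_\infty$ and $m^{-1/(d-q)}L_m^*$ differ by $o(1)$. The map $a\mapsto U_{c_*a^{q-d}}$ is continuous on $[0,\infty]$, and thus uniformly continuous on $[0,\infty)$. Therefore $\|U_{\kappa_{m,\lambda}}-U_{\kappa_m^*}\|_{L^2}\to0$, and (2) follows from (1).
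\end{proof}

\subsection{The Consistency Criterion}\label{sec:crit}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Fix $z>0$ and put $t=(c_*m/z)^{1/(d-q)}$. Then $mt^{-d}\to0$, and
\[
\binom m2\Psi(t)=\frac{m-1}{m}\,\frac{z^2}{2c_*^2}\,t^{2(d-q)}\Psi(t).
\]
By Lemma~\ref{lem:poisson},
\[
\Pp(\kappa_m^*\ge z)=\Pp(L_m^*\le t)\to\exp\big(-bz^2/(2c_*^2)\big).
\]
Parts (1) and (2) follow from Theorem~\ref{thm:hom}(2) and the continuity of $\kappa\mapsto U_\kappa$. If $b=\infty$, then $\kappa_m^*\to0$ in probability. Part (3) follows from \eqref{eq:order}, Theorem~\ref{thm:hom}(1) and continuity at $\kappa=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Theorem~\ref{thm:three}(1) shows that (a) implies (b), and (b) clearly implies (c).

For the remaining implication, we first show that $U_\kappa\ne g$ for every finite $\kappa$. This is clear for $\kappa=0$, as $g$ is not constant. If $U_\kappa=g$ with $0<\kappa<\infty$, comparison with $(1-\epsilon)g$ gives
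\[
\D(g)\le(1-\epsilon)^q\D(g)+\kappa\epsilon^d.
\]
Letting $\epsilon\to0$ forces $\D(g)=0$, again a contradiction. By continuity,
\[
\delta_0:=\min_{0\le\kappa\le2c_*}\|U_\kappa-g\|_{L^2}>0.
\]

Suppose that (a) fails. Then there are $\delta>0$ and $t_j\to\infty$ with $t_j^{2(d-q)}\Psi(t_j)\ge\delta$. For $m_j=\lceil t_j^{d-q}\rceil$, Lemma~\ref{lem:poisson} gives
\[
\liminf_{j\to\infty}\Pp(L_{m_j}^*>t_j)\ge1-e^{-\delta/2}.
\]
On this event, \eqref{eq:order} shows that $\kappa_{m_j,\lambda}\le2c_*$ for all $\lambda$. By Theorem~\ref{thm:hom}(1),
\[
\liminf_{j\to\infty}\Pp\Big(\inf_{\lambda>0}\|u_{m_j,\lambda}-g\|_{L^2}\ge\delta_0/2\Big)\ge1-e^{-\delta/2}.
\]
Thus (c) fails.
\end{proof}

\section{Theoretical Analysis for Graphs}\label{sec:graph}

Section~\ref{sec:dom} corresponds to letting $n\to\infty$ before $m\to\infty$. We now show that the flattening also occurs when the two grow together. In this section $q=2$ and $d\ge3$.

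Let $\eta:[0,\infty)\to[0,\infty)$ be continuous, non-increasing and supported in $[0,1]$, with $\eta(0)>0$. Fix $r_0\in(0,1)$ with $\eta(r_0)>0$. Let $x_1,\dots,x_n\in\Omega$ be distinct, let $0<s\le1$, and put $w_{ij}=s^{-d}\eta(|x_i-x_j|/s)$. The first $m$ points carry labels $y_i\in[-1,1]$, not all equal. As in \cite{GLLS,ST}, we compare the cloud with $\Omega$ through a transportation map.
\begin{enumerate}
\item[(T)] There is $T:\Omega\to\{x_1,\dots,x_n\}$ with $|T^{-1}(x_j)|=1/n$ for all $j$ and $\|T-\mathrm{Id}\|_{L^\infty}\le r_0s/8$.
\end{enumerate}
For $v\in\mathbb{R}^n$ define
\[
E_n(v)=\frac1s\max_i\Big(\frac1n\sum_jw_{ij}|v_i-v_j|^p\Big)^{1/p},\qquad
G_n(v)=\frac1{n^2s^2}\sum_{i,j}w_{ij}(v_i-v_j)^2,
\]
and $\Var_n(v)=\min_{a\in\mathbb{R}}\frac1n\sum_i(v_i-a)^2$. Minimizing $E_n^p+\lambda G_n$ under the label constraints is problem \eqref{eq:disc} with $\alpha=\lambda s^{p-2}/n$. The constants in the next theorem and lemma depend only on $\Omega$, $\eta$ and $p$.

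\begin{theorem}[One pair flattens the solution]\label{thm:graph}
Assume (T), and let $u$ minimize $E_n^p+\lambda G_n$ under the label constraints, where $\lambda>0$. If some two labeled points satisfy $|y_i-y_j|\ge M(|x_i-x_j|+s)$ with $M>0$, then
\[
\Var_n(u)\le C\,mM^{2-d}\log^d\big(2+M+\lambda^{-1}\big).
\]
\end{theorem}

\begin{corollary}\label{cor:graph}
Let $d\ge6$, let $g$ be binary, and fix $\epsilon>0$. Take $x_i=X_i$ for $i\le n$ and $y_i=g(X_i)$ for $i\le m$. Let $m\to\infty$, and let $n\ge m$, $s$ and $\lambda$ depend on $m$ in such a way that
\[
\Big(\frac{\log n}{n}\Big)^{1/d}\ll s\le m^{-\frac1{d-2}-\epsilon},\qquad\lambda\ge\exp(-m^{o(1)}).
\]
Then the discrete minimizers satisfy $\Var_n(u)\to0$ in probability. In particular, with probability tending to one,
\[
\frac1n\sum_{i\le n}\big(u_i-g(X_i)\big)^2\ge4|A|(1-|A|)-o(1).
\]
\end{corollary}

We begin with three standard consequences of (T). The second is a version of the estimate behind the compactness theorem of \cite{GLLS}.

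\begin{lemma}\label{lem:graph}
Under (T), the following hold for all $v\in\mathbb{R}^n$.
\begin{enumerate}
\item[(1)] A ball of radius $r\ge s$ contains at most $Cnr^d$ vertices. Hence $\frac1n\sum_jw_{ij}\le K$ for all $i$, where $K$ is a constant.
\item[(2)] $|v_i-v_j|\le CE_n(v)(|x_i-x_j|+s)$ for all $i,j$.
\item[(3)] $\Var_n(v)\le CG_n(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Up to a null set, the preimage of the ball under $T$ lies in the concentric ball of radius $2r$.

(2) Suppose first that $|x_i-x_j|\le r_0s/2$. At least $n|\Omega\cap B(x_i,r_0s/4)|\ge cns^d$ vertices $x_l$ lie within distance $r_0s/2$ of $x_i$. Each of them satisfies $w_{il},w_{jl}\ge\eta(r_0)s^{-d}$. Summing
\[
|v_i-v_j|^p\le2^{p-1}\big(|v_i-v_l|^p+|v_j-v_l|^p\big)
\]
over these $l$ gives $|v_i-v_j|\le CsE_n(v)$. For general $i,j$, cut the segment $[x_i,x_j]$ into $\lceil4|x_i-x_j|/(r_0s)\rceil$ equal pieces. Replace each interior division point by a vertex within distance $r_0s/8$, and add up the resulting estimates.

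(3) Regard $v$ as a function on the vertices and put $f=v\circ T$. Let $J=\lceil2\operatorname{diam}(\Omega)/(r_0s)\rceil$. For $x,y\in\Omega$ and $z_l=x+\frac lJ(y-x)$,
\[
|f(x)-f(y)|^2\le J\sum_{l=0}^{J-1}|f(z_l)-f(z_{l+1})|^2.
\]
Each linear map $(x,y)\mapsto(z_l,z_{l+1})$ has Jacobian $J^{-d}$. Therefore
\[
2\Var_n(v)=\iint_{\Omega^2}|f(x)-f(y)|^2\le J^{d+2}\iint_{\{(z,z')\in\Omega^2:\,|z-z'|\le r_0s/2\}}|f(z)-f(z')|^2.
\]
On the last set $|T(z)-T(z')|\le r_0s$, so the last integral is at most $s^{d+2}G_n(v)/\eta(r_0)$.
\end{proof}

The truncation behind \eqref{eq:proj} is not available for $E_n$, because taking the maximum of two functions need not preserve a bound on the local sums. We use instead a cutoff that grows exponentially with the distance from the labels. The loss due to the gradient of this cutoff is almost entirely paid for by the damping that it produces.

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
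By Lemma~\ref{lem:graph}(3), $G_n$ is strictly convex on the constraint set. Thus $u$ is unique, and truncation gives $|u_i|\le1$. Put $L=E_n(u)$. Parts (1) and (2) of the lemma give
\[
cM\le L\le2K^{1/p}/s.
\]
In particular $\rho:=2K^{1/p}/L\ge s$. Let $r_i$ be the distance from $x_i$ to the labeled set. For $\theta\in(0,1/2]$ define
\[
\psi_i=\min\{1,\theta(e^{r_i/\rho}-1)\},\qquad v_i=(1-\psi_i)u_i.
\]
Then $v$ satisfies the label constraints.

The quantity $\log(\psi_i+\theta)=\min\{\log(1+\theta),\log\theta+r_i/\rho\}$ is a $\rho^{-1}$-Lipschitz function of $x_i$. If $w_{ij}>0$, it follows that
\[
|\psi_j-\psi_i|\le(\psi_i+\theta)(e^{s/\rho}-1)\le2(\psi_i+\theta)s/\rho.
\]
We have $v_i-v_j=(1-\psi_i)(u_i-u_j)+(\psi_j-\psi_i)u_j$. By Minkowski's inequality, for every $i$,
\[
\frac1s\Big(\frac1n\sum_jw_{ij}|v_i-v_j|^p\Big)^{1/p}\le(1-\psi_i)L+(\psi_i+\theta)\frac{2K^{1/p}}{\rho}=(1+\theta)L.
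\]
So $E_n(v)\le(1+\theta)L$.

By Lemma~\ref{lem:graph}(2), $|v_i-v_j|\le CLs$ whenever $w_{ij}>0$. Moreover $v_i=0$ when $r_i\ge\rho\log(1+1/\theta)$. Only the indices $i$ with $r_i\le\rho\log(1+1/\theta)+s$ contribute to $G_n(v)$, and Lemma~\ref{lem:graph}(1) gives
\[
G_n(v)\le CL^2m\big(\rho\log(1+1/\theta)+s\big)^d\le CmL^{2-d}\log^d(1+1/\theta).
\]
Since $u$ is a minimizer,
\[
G_n(u)\le G_n(v)+\lambda^{-1}\big((1+\theta)^p-1\big)L^p\le G_n(v)+C\theta L^p/\lambda.
\]
The choice $\theta=\min\{1/2,\lambda L^{2-d-p}\}$ yields
\[
G_n(u)\le CmL^{2-d}\log^d(2+L+\lambda^{-1}).
\]
Finally put $\tau=L/M\ge c$. We have
\[
\log(2+L+\lambda^{-1})\le C\big(1+\log(1+\tau)\big)\log(2+M+\lambda^{-1}),
\]
and $\tau^{2-d}(1+\log(1+\tau))^d$ is bounded for $\tau\ge c$. We may therefore replace $L$ by $M$. Lemma~\ref{lem:graph}(3) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
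By \cite{GTS}, for $n$ independent uniform points in a bounded connected Lipschitz domain with $d\ge3$, there is, with probability tending to one, a transportation map onto the empirical measure with $\|T-\mathrm{Id}\|_{L^\infty}\le C(\log n/n)^{1/d}$. Thus (T) holds with probability tending to one.

Since $d\ge6$, we may decrease $\epsilon$ so that $\frac1{d-2}+\epsilon<\frac2{d+1}$. Put $M=m^{\frac1{d-2}+\epsilon}$. Then $mM^{-d}\to0$, and $m^2\Psi(2M)\to\infty$ by Proposition~\ref{prop:tail}(2). By Lemma~\ref{lem:poisson}, with probability tending to one there are two opposite labels at distance less than $1/M$. As $s\le1/M$, Theorem~\ref{thm:graph} applies and gives $\Var_n(u)\le m^{-(d-2)\epsilon+o(1)}$. The last assertion follows because the empirical variance of $g$ tends to $4|A|(1-|A|)$.
\end{proof}

\begin{remark}
Suppose that $(\log n/n)^{1/d}\ll s\le n^{-1/d+o(1)}$. These are the sparsest graphs covered by \cite{GLLS}. Then the bandwidth condition of Corollary~\ref{cor:graph} holds for some $\epsilon>0$ whenever $m\le n^{1-2/d-\epsilon'}$ with $\epsilon'>0$ fixed. The threshold of \cite{CST} for the plain graph Laplacian is $m\approx ns^2=n^{1-2/d+o(1)}$.
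\end{remark}

\section{Examples}\label{sec:ex}

We return to problem \eqref{eq:cont} with $1<q<d$.

\subsection{Classification}

\begin{corollary}[Critical dimension]\label{cor:binary}
Let the labels be clean. If $d\le2q$, then every measurable $g:\Omega\to[-1,1]$ is recovered. For binary $g$, the following hold.
\begin{enumerate}
\item[(1)] If $d<2q+1$ and $\Per(A)<\infty$, then $g$ is recovered.
\item[(2)] If $d\ge2q+1$, then $g$ is not recovered.
\item[(3)] If $d=2q+1$ and $\Per(A)<\infty$, then Theorem~\ref{thm:three}(2) applies with $b=\frac{2^{d+2}\omega_{d-1}}{d+1}\Per(A)$, and the limit is not deterministic.
\item[(4)] If $d>2q+1$, then $u_{m,\lambda}$ converges in $L^2$, in probability and uniformly in $\lambda>0$, to the constant
\[
U_0=\frac{|A|^{1/(d-1)}-(1-|A|)^{1/(d-1)}}{|A|^{1/(d-1)}+(1-|A|)^{1/(d-1)}}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
We have $t^{2(d-q)}\Psi(t)=t^{d-2q}\cdot t^d\Psi(t)=t^{d-2q-1}\cdot t^{d+1}\Psi(t)$. Combine Proposition~\ref{prop:tail}(1),(2) with Theorems~\ref{thm:three} and \ref{thm:iff}. In (3), the law of $\kappa$ has full support, $\kappa\mapsto U_\kappa$ is continuous, and $U_0\ne U_\infty$, so $U_\kappa$ is not deterministic. In (4), $U_0$ is the minimizer of $a\mapsto|A|(1-a)^d+(1-|A|)(1+a)^d$ on $[-1,1]$.
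\end{proof}

If $|A|\ne1/2$, the constant in (4) is non-zero. The sign of $u_{m,\lambda}$ then agrees with the label of the larger class outside a set of vanishing volume. This happens even if the two classes are separated by a hyperplane. For the IL method itself, $q=2$ and the critical dimension is $d=5$, where $c_*=27\pi^2/80$ and $b=32\pi^2\Per(A)/3$.

\subsection{H\"older continuous labels}

The next result says how far the Lipschitz condition on $g$ can be relaxed.

\begin{corollary}\label{cor:holder}
Let $d>2q$ and $\beta_*=\frac{d-2q}{2(d-q)}$. Every $g\in C^{0,\beta}$ with $\beta>\beta_*$ is recovered, and some $g\in C^{0,\beta_*}$ is not.
\end{corollary}

\begin{proof}
Since $d/(1-\beta_*)=2(d-q)$, this follows from Proposition~\ref{prop:tail}(3) and Theorem~\ref{thm:iff}.
\end{proof}

\subsection{Noisy labels}

Proposition~\ref{prop:tail}(1) shows that noise lowers the critical dimension by one.

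\begin{corollary}\label{cor:noise}
For noisy labels, parts (1), (2) and (3) of Theorem~\ref{thm:three} apply when $d<2q$, $d=2q$ and $d>2q$, respectively. In the critical case, $b=\omega_d\,\E|Y-Y'|^d$.
\end{corollary}

For $q=2$, $d=3$ and fixed $\lambda$, the limit at $x$ is the minimizer of $a\mapsto\E[|a-Y|^3\mid X=x]$. This is in general not the conditional mean, but for labels $\pm1$ it has the sign of the Bayes classifier. Thus the method fits every noisy label and still classifies optimally in the limit. Interpolants with deliberately designed spikes are known to behave in this way \cite{BRT,HHLS}, in contrast with the Sobolev interpolants studied in \cite{KSNM}. Here the width of the spikes is set by the data.

\section{Conclusion and future work}\label{sec:con}

The supremum in the IL functional keeps any fixed set of labels from being forgotten. As labels accumulate, however, its value is decided by one pair, and the constraint that it imposes elsewhere becomes weak. Theorem~\ref{thm:iff} states exactly when the continuum method survives this effect. It does not survive it for binary classification in dimension five or more. Replacing the Dirichlet energy by a $q$-energy with $1<q<d$ moves the critical dimension to $2q+1$.

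We have not treated $q\ge d$, which includes the IL method in the plane, nor non-uniform densities or manifolds. On graphs we have proved only the negative direction, and only for bandwidths below $m^{-1/(d-2)}$ by a power of $m$. Our theorems also assume $\lambda>0$. They do not apply to the absolutely minimizing extension used in Lipschitz learning \cite{Calder,BCR}, which is selected by a local principle.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:tail}}\label{app:tail}

(1) We may assume that $Y=\Phi(X,V)$, where $\Phi$ is measurable with values in $[-1,1]$, and $V$ is uniform on $[0,1]$ and independent of $X$. Let $V'$ be an independent copy of $V$, so that we can take $Y'=\Phi(X,V')$. Extend $\Phi$ by zero outside $\Omega$. The substitution $X_2=x+z/t$ gives
\[
t^d\Psi(t)=\int_{B(0,2)}\int_\Omega\mathbf 1_\Omega(x+z/t)\,\Pp\big(|\Phi(x,V)-\Phi(x+z/t,V')|>|z|\big)\,dx\,dz.
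\]
Translations are continuous in $L^1(\mathbb{R}^d\times[0,1])$. Hence the inner integral tends to $\Pp(|Y-Y'|>|z|)$ whenever $\Pp(|Y-Y'|=|z|)=0$, which holds for almost every $z$. By dominated convergence the limit is $\omega_d\E|Y-Y'|^d$. It vanishes exactly when the conditional law of $Y$ given $X$ is almost surely a point mass.

(2) We use the following theorem of Bourgain, Brezis and Mironescu \cite{BBM} and D\'avila \cite{Dav}. If $f\in L^1(\Omega)$ and $\rho_r$ are radial probability densities that concentrate at the origin as $r\to0$, then
\[
\iint_{\Omega^2}\frac{|f(x)-f(y)|}{|x-y|}\rho_r(x-y)\,dx\,dy\to K_d|Df|(\Omega).
\]
Here $K_d$ is the mean of $|\sigma_1|$ over the unit sphere, and $|Df|(\Omega)=\infty$ if $f\notin BV(\Omega)$. Take $f=\mathbf 1_A$, $r=2/t$, and $\rho_r(h)$ proportional to $|h|\mathbf 1_{\{|h|<r\}}$. We have
\[
\Psi(t)=\iint_{\{(x,y)\in\Omega^2:\,|x-y|<r\}}|f(x)-f(y)|,\qquad
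K_d\int_{B(0,r)}|h|\,dh=\int_{B(0,r)}|h_1|\,dh=\frac{2\omega_{d-1}}{d+1}r^{d+1},
\]
and the claim follows.

(3) Let $H$ be the H\"older constant of $g$. The inequality $|g(x)-g(y)|>t|x-y|$ forces $|x-y|<(H/t)^{1/(1-\beta)}$, which gives the upper bound.

For the example, choose $k_0$ so that $\Omega$ compactly contains a cube $Q$ with sides of length $2\pi2^{-k_0}$ parallel to the axes. Let
\[
g(x)=a\sum_{k\ge k_0}2^{-k\beta}\cos(2^kx_1),
\]
where $x_1$ is the first coordinate and $a>0$ is small enough that $|g|\le1$. This is a Weierstrass function. Splitting the sum at $2^k\approx1/|h_1|$ gives $|g(x+h)-g(x)|\le C|h_1|^\beta$. By orthogonality, for small $h$,
\[
\frac1{|Q|}\int_Q|g(x+h)-g(x)|^2dx=2a^2\sum_{k\ge k_0}4^{-k\beta}\sin^2(2^{k-1}h_1)\ge c|h_1|^{2\beta},
\]
where we kept the term with $2^{k-1}|h_1|\in(1/2,1]$. The two bounds together show that $|g(x+h)-g(x)|\ge c|h_1|^\beta$ on a subset of $Q$ of measure at least $c$. Now take $r=(c'/t)^{1/(1-\beta)}$ with $c'$ small, and integrate over the $h\in B(0,r)$ with $|h_1|\ge r/2$. This gives $\Psi(t)\ge cr^d$ for large $t$.\hfill$\square$

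\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

Property (S1) follows from the almost sure weak convergence of the empirical measures of $(X_i,Y_i)$.

For (S2), fix $k$. The second term of \eqref{eq:eps} tends to zero because $\partial\Omega$ is a null set. An index $i$ can fail to be isolated in three ways: $X_i$ lies outside $\bigcup\mathcal Q$, or within distance $R$ of the boundary of its cube, or within distance $2R$ of another labeled point. Hence
\[
\E N/m\le o(1)+2dR/\ell+m\omega_d(2R)^d\le o(1)+Ck^{-2}.
\]
Let $\xi_Q(t)$ be the expression inside the absolute value in the last term of \eqref{eq:eps}. It is the centered average of $m$ independent $C^1$ functions of $t$. The $i$-th function vanishes unless $X_i\in Q$, and it is bounded on $[-1,1]$ together with its derivative. Computing variances, we get
\[
\E\sup_{|t|\le1}|\xi_Q(t)|\le\E|\xi_Q(-1)|+\int_{-1}^1\E|\xi_Q'(t)|\,dt\le C(\ell^d/m)^{1/2}.
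\]
There are at most $\ell^{-d}$ cubes, so the last term of \eqref{eq:eps} has mean at most $C(m\ell^d)^{-1/2}=Ck^{-d/2}$. Altogether, $\limsup_m\E\varepsilon_{m,k}\le C/k$.

Changing one labeled point alters the last term of \eqref{eq:eps} by at most $C/m$. It also alters $N$ by at most $C$. Indeed, the other points whose status changes lie within distance $2R$ of its old or new position. Each of them is isolated in one of the two configurations, so they are $2R$-separated. McDiarmid's bounded differences inequality \cite{McD} now gives
\[
\Pp\big(\varepsilon_{m,k}>\E\varepsilon_{m,k}+m^{-1/4}\big)\le e^{-c\sqrt m},
\]
and (S2) follows from the Borel--Cantelli lemma.

The first part of (S3) holds because $Y$ is not constant. For noisy labels, Proposition~\ref{prop:tail}(1) and Lemma~\ref{lem:poisson} give, for large $m$,
\[
\Pp\big(L_m^*\le m^{3/(2d)}\big)\le e^{-c\sqrt m}+Cm^{-1/2}.
\]
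This is summable along $m=2^j$. Since $L_m^*$ is non-decreasing in $m$, almost surely $L_m^*\ge(m/2)^{3/(2d)}$ for all large $m$.\hfill$\square$

\end{document}
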